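\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dBM}{d_{\mathrm{BM}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Distances between Perturbations of a Random Polytope]
{Banach--Mazur Distances between Perturbations of a Random Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $K_N$ be the symmetric convex hull of a sample of $N$ isotropic log-concave points in $\R^n$, where $20n\log n\le N\le e^{\sqrt n}$. We multiply the points by the coordinates of a random vector that is Gaussian, or uniform on the sphere or on an $\ell_p^N$-ball. With high probability and up to powers of $\log N$, the perturbed polytope is at Banach--Mazur distance $\sqrt n$ from $K_N$, and two independent perturbations of the same $K_N$ are at distance $\min\{N^{2/3},n\}$. To the same precision we find the distance between the polytopes generated by two fixed subsets of the sample, each with at least $10n\log n$ points.
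\end{abstract}

\maketitle

\section{Introduction and notation}

Convex hulls of random points entered geometric probability with Sylvester's four-point problem, and their asymptotic theory goes back to R\'enyi and Sulanke \cite{RS}. They owe their place in high-dimensional convexity to Gluskin \cite{G}. By John's theorem, the Banach--Mazur distance between two symmetric convex bodies in $\R^n$ is at most $n$. Gluskin showed that two independent random polytopes attain this order.

Szarek \cite{S1}, \cite{S2} and Mankiewicz \cite{M} then found that the corresponding normed spaces have few operators: an operator of small norm is close to a multiple of the identity on a large subspace. The theory was carried over to subgaussian vertices in \cite{LMOT}, and we refer to \cite{MT} and \cite{LS} for surveys. Recent work on these spaces concerns their distance to the cross-polytope \cite{T}, \cite{Fri} and their cotype \cite{HT}. For the shape of log-concave random polytopes see \cite{DGT}.

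Alonso-Guti\'errez and Prochno \cite{AP} studied perturbations of a random polytope, in which every vertex is multiplied by a random scalar. They estimated the expected mean width. For Gaussian scalars, for instance, it grows only by a factor of order $\sqrt{\log N}$, where $N$ is the number of points.

Here we ask what a perturbation does to the shape of the polytope. How far is the perturbed polytope from all linear images of the original one, and how far apart are two perturbations of the same polytope? Gluskin's argument needs independent polytopes, whereas ours have their vertices on the same $N$ lines. Pisier \cite{P2} used subsets of one exponentially large family of vectors to estimate the metric entropy of the Banach--Mazur compactum, but we know of no earlier work on the present questions. We answer both up to logarithmic factors. The main tools are Maurey's empirical method \cite{P1} and the solution of the slicing problem by Klartag and Lehec \cite{KL}.

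We first fix the notation. Throughout, $X$ is a random vector in $\R^n$ that is isotropic (mean zero and identity covariance) and has a log-concave density, and $X_1,\dots,X_N$ are independent with the law of $X$. For $y\in\R^N$ we put
$$
K_N:=\conv\{\pm X_1,\dots,\pm X_N\},\qquad
K_{N,y}:=\conv\{\pm y_1X_1,\dots,\pm y_NX_N\}.
$$
The Banach--Mazur distance between symmetric convex bodies is
$$
\dBM(K,K'):=\min\{d\ge 1\,:\,TK\subseteq K'\subseteq d\,TK\text{ for some }T\in GL_n(\R)\}.
$$
A \emph{standard perturbation} is a random vector in $\R^N$, independent of the $X_i$, that is standard Gaussian, uniform on $S^{N-1}$, or uniform on the unit ball $B_p^N$ of $\ell_p^N$ for some $1\le p\le\infty$. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. We write
$$
s\lesssim t\quad\text{if}\quad s\le(\log N)^C\,t,
$$
and $s\approx t$ if $s\lesssim t$ and $t\lesssim s$.

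The first theorem compares a polytope with its perturbation.

\begin{thm}\label{THM_one}
Suppose that $X$ is isotropic and log-concave in $\R^n$ and that $20n\log n\le N\le e^{\sqrt n}$. If $\xi$ is a standard perturbation, then with probability at least $1-C/n$
$$
\dBM(K_N,K_{N,\xi})\approx\sqrt n .
$$
\end{thm}

Between two perturbations, the identity map has distortion $\approx n$. When $N$ is well below $n^{3/2}$, it is much better to permute some of the vertices, and no linear map improves substantially on that.

\begin{thm}\label{THM_two}
Suppose that $X$ is isotropic and log-concave in $\R^n$ and that $20n\log n\le N\le e^{\sqrt n}$. Let $\xi,\xi'$ be standard perturbations such that $\xi$, $\xi'$ and the sample are independent. Then with probability at least $1-C/n$
$$
\dBM(K_{N,\xi},K_{N,\xi'})\approx\min\{N^{2/3},\,n\}.
$$
\end{thm}

Thus, for $n^{3/2}\le N\le e^{\sqrt n}$, rescaling the vertices of a single polytope already produces the diameter of the Banach--Mazur compactum, up to a power of $\log N$.

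The last theorem concerns deterministic perturbations by zeros and ones. It measures how the distance grows as two samples lose their common points. We write $\mathbf 1_A$ for the indicator vector of a set $A$.

\begin{thm}\label{THM_sets}
Suppose that $X$ is isotropic and log-concave in $\R^n$ and that $20n\log n\le N\le e^{\sqrt n}$. Fix distinct sets $A,B\subseteq\{1,\dots,N\}$, each with at least $10n\log n$ elements, labelled so that $a:=|A\setminus B|\ge b:=|B\setminus A|$. Then with probability at least $1-C/n$
$$
\dBM(K_{N,\mathbf 1_A},K_{N,\mathbf 1_B})\approx\min\big\{a,\ \sqrt{n(b+1)},\ n\big\}.
$$
\end{thm}

In this setting, replacing $m$ points by fresh ones therefore moves the polytope by $\approx\min\{m,n\}$, and deleting $m$ points moves it by $\approx\min\{m,\sqrt n\}$. For disjoint $A$ and $B$ one gets back Gluskin's estimate with a logarithmic loss; the interest of the theorem lies in overlapping sets.

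The three theorems give the exact power of $n$ whenever $\log N=n^{o(1)}$. We do not determine the logarithmic factors. Nor do we treat $N<20n\log n$, or the $p$-stable perturbations considered in the arXiv version of \cite{AP}.

Section \ref{Prelim} collects the tools. In Section \ref{Random} we describe the operators between two perturbations and prove Theorems \ref{THM_one} and \ref{THM_two}. Section \ref{Sets} contains the proof of Theorem \ref{THM_sets}.

From now on $20n\log n\le N\le e^{\sqrt n}$ and
$$
L:=\log N,\qquad N_0:=\lceil 10n\log n\rceil .
$$
``With high probability'' means with probability at least $1-C/n$, so we may assume that $n$ is large. We abbreviate $K_{N,y}$ to $K_y$ and write $\|\cdot\|_y$ for its norm. The $n\times N$ matrix with columns $X_i$ is $Q$, and $Q_D$ is its submatrix with columns in $D$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $s_1\ge s_2\ge\dots$ are the singular values. We put $x\otimes v=xv^*$. The symbol $|\cdot|$ denotes Euclidean length or cardinality. Finally, $w_G(K)=\E\sup_{x\in K}\langle x,G\rangle$, where $G$ is a standard Gaussian vector.

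\section{Preliminary Results}\label{Prelim}

We use the slicing theorem in the following form. The bound at the origin is \cite[(5) and (6)]{KL}, and by \cite{Fra} the maximum exceeds the value at the origin by a factor of at most $e^q$.

\begin{thm}[\cite{KL}]\label{THM_slicing}
The density of an isotropic log-concave random vector in $\R^q$ is bounded by $C^q$.
\end{thm}

\begin{cor}\label{COR_small}
Let $Y$ be isotropic and log-concave in a Euclidean space $\mathcal H$.
\begin{itemize}
\item[a)] If $\mathcal L$ is a linear map on $\mathcal H$, $q\le\dim\mathcal H$ and $\varepsilon>0$, then
$$
\Pro\big(|\mathcal LY|<\varepsilon s_q(\mathcal L)\sqrt q\big)\le(C\varepsilon)^q .
$$
\item[b)] If $\dim\mathcal H=q$ and $\mathcal K\subseteq\mathcal H$ is compact, convex and symmetric, then
$$
\Pro(Y\in\mathcal K)\le\big(Cw_G(\mathcal K)/q\big)^q .
$$
\end{itemize}
\end{cor}

\begin{proof}
There is an orthogonal projection $P$ of rank $q$ with $|\mathcal LY|\ge s_q(\mathcal L)|PY|$, and $PY$ is isotropic and log-concave in the range of $P$. Since $\mathrm{vol}(B_2^q)\le(C/\sqrt q)^q$, Theorem \ref{THM_slicing} gives a). For b), Urysohn's inequality gives $\mathrm{vol}(\mathcal K)^{1/q}\le Cw_G(\mathcal K)/q$.
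\end{proof}

Spaces of matrices carry the Hilbert--Schmidt inner product, so $Q$ is itself an isotropic log-concave vector. We also need two estimates of Adamczak, Litvak, Pajor and Tomczak-Jaegermann.

\begin{thm}[\cite{ALPT}, Theorem 3.6 and Proposition 4.4]\label{THM_ALPT}
For any sample size $n\le N\le e^{\sqrt n}$, with probability at least $1-Ce^{-c\sqrt n}$,
$$
\|Q_D\|\le C\Big(\sqrt n+\sqrt{|D|}\log\frac{2N}{|D|}\Big)\quad\text{for all }D\neq\emptyset
$$
and
$$
\sup_{\theta\in S^{n-1}}\Big|\frac1N\sum_{i=1}^N\langle X_i,\theta\rangle^2-1\Big|\le C\sqrt{\frac nN}\log\frac{2N}n .
$$
\end{thm}

The next statement is a case of the Chevet--Gordon inequality.

\begin{thm}[\cite{Go}]\label{THM_Chevet}
If $K\subseteq rB_2^n$ is compact and nonempty, then
$$
w_G\big(\{x\otimes v\,:\,x\in K,\ v\in B_2^\ell\}\big)\le w_G(K)+r\sqrt\ell .
$$
\end{thm}

Maurey's method \cite{P1} is the following observation. A point in the convex hull of some vectors of length at most $R$ is the mean of a random choice among them. The average of $r$ independent choices has mean square error at most $R^2/r$.

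Call $y\in[0,1]^N$ \emph{full} if at least $N_0$ of its coordinates equal $1$. For such $y$ we fix a set $I_y$ of exactly $N_0$ indices on which $y=1$.

\begin{lemma}\label{LEM_event}
Let $y,z$ be fixed full vectors. With high probability the following hold.
\begin{itemize}
\item[(P1)] $c\sqrt n\le|X_i|\le C\sqrt n$ and $|\langle X_i,X_j\rangle|\le CL\sqrt n$ for all $i\ne j$.
\item[(P2)] $\|Q_D\|\le CL\sqrt n$ whenever $|D|\le n$.
\item[(P3)] $|Q_Dv|\ge c\sqrt n\,|v|$ for all $v\in\R^D$, whenever $|D|\le n/L$.
\item[(P4)] For $I=I_y$ and $I=I_z$, and every matrix $M$ with $n$ columns,
$$
\|M\|_{\HS}^2\le 2\max_{j\in I}|MX_j|^2 .
$$
\end{itemize}
In particular,
\begin{equation}\label{EQ_radii}
\tfrac12B_2^n\subseteq K_y\subseteq C\sqrt n\,B_2^n,\qquad
\tfrac12B_2^n\subseteq K_z\subseteq C\sqrt n\,B_2^n .
\end{equation}
\end{lemma}

\begin{proof}
Theorem \ref{THM_ALPT} gives (P2) and $|X_i|\le C\sqrt n$. Applied to the subsample indexed by $I$, it gives $\frac1{N_0}\sum_{j\in I}\langle X_j,\theta\rangle^2\ge\frac12|\theta|^2$ for all $\theta$. Summing over the rows of $M$ we get (P4). By Borell's lemma (see \cite[Lemma 2.3]{ALPT}), $\Pro(|\langle X_i,X_j\rangle|>CL|X_i|)\le N^{-4}$ for $i\neq j$, and a union bound controls the inner products.

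For (P3), take an $L^{-2}$-net in the unit sphere of $\R^D$ for every $D$ of size $\lfloor n/L\rfloor$. These nets have at most $(3L^2N)^{n/L}\le e^{2n}$ points in total. For a unit vector $v$, the vector $Q_Dv$ is isotropic and log-concave. By Corollary \ref{COR_small}, $\Pro(|Q_Dv|<2c\sqrt n)\le e^{-3n}$ for a suitable $c$. By (P2), passing from the net to the sphere costs at most $C\sqrt n/L\le c\sqrt n$. This proves (P3), and with it the lower bound for $|X_i|$. The inner inclusions in \eqref{EQ_radii} follow from (P4) for matrices with one row.
\end{proof}

The following lemma is a real version of a familiar fact on higher-rank numerical ranges (compare \cite{CKZ}).

\begin{lemma}\label{LEM_compression}
Let $S$ be a real $q\times q$ matrix, $q\ge5$. There are $\lambda\in\R$ and a subspace $F$ with $\dim F\ge q/5$ such that $\langle Su,v\rangle=\lambda\langle u,v\rangle$ for all $u,v\in F$.
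\end{lemma}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_q$ be the eigenvalues of $S_0=(S+S^*)/2$, with orthonormal eigenvectors $f_i$, and put $\lambda=\mu_{\lceil q/2\rceil}$. For $i\le q/2$ choose a unit vector $h_i\in\spn\{f_i,f_{q+1-i}\}$ with $\langle S_0h_i,h_i\rangle=\lambda$. These planes are mutually orthogonal and invariant under $S_0$. Hence the form $\langle(S-\lambda\Id)u,v\rangle$ is alternating on the span of the $h_i$. An alternating form vanishes on a subspace of at least half the dimension, and $\frac12\lfloor q/2\rfloor\ge q/5$.
\end{proof}

Finally, we reduce all standard perturbations to one model.

\begin{lemma}\label{LEM_weights}
A standard perturbation $\xi$ can be realized together with a vector $y\in[0,1]^N$ with i.i.d.\ coordinates, the pair being independent of the sample, so that
\begin{equation}\label{EQ_weights}
\Pro(y_i=1)\ge0.7,\qquad \frac t{11}\le\Pro(y_i\le t)\le\frac t3\quad(0<t<1),
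\end{equation}
and so that, with high probability, $y$ is full and $\dBM(K_\xi,K_y)\le12L$.
\end{lemma}

\begin{proof}
Let $g$ have i.i.d.\ coordinates with density $e^{-|t|^p}/(2\Gamma(1+\frac1p))$, or uniform on $[-1,1]$ if $p=\infty$. If $\eta$ is an independent uniform variable on $[0,1]$, then $\eta^{1/N}g/\|g\|_p$ is uniform on $B_p^N$ (see \cite{SZ}). For $p=2$, the vector $\sqrt2g$ is standard Gaussian and $g/|g|$ is uniform on the sphere. So in all cases we can realize $\xi$ as a positive multiple of $g$.

The density of $|g_i|$ lies between $1/e$ and $1.14$ on $[0,1]$, and is at most $1.14e^{-t}$ for $t>1$. Hence $y_i:=\min\{4|g_i|,1\}$ satisfies \eqref{EQ_weights}. With high probability $\max_i|g_i|\le3L$, and then $y_i\le4|g_i|\le12Ly_i$ for all $i$. Since $N_0\le N/2+1$, Chernoff's inequality shows that $y$ is full with high probability.
\end{proof}

\section{Random Perturbations of One Random Polytope}\label{Random}

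The lower bounds are proved in three steps. We attach a scalar to every operator mapping $K_y$ into $K_z$. We then show that this scalar is small if many vertices of $K_y$ are shortened in $K_z$. Lastly, we find a further obstruction that comes from inverting the operator. The upper bounds are explicit constructions.

For $M=\Id$ and $y=z=(1,\dots,1)$, the first lemma is a statement of the kind proved by Szarek and Mankiewicz \cite{S1}, \cite{S2}, \cite{M}. We need arbitrary weights and an arbitrary test matrix $M$. Sparse approximation of coefficient matrices has been used for Gluskin polytopes before, see \cite{T}, \cite{Fri}. Put
$$
\rho_z(M):=\max_{1\le i\le N}z_i|MX_i| .
$$

\begin{lemma}\label{LEM_rigid}
Let $y,z$ be fixed full vectors. With high probability, \textup{(P1)--(P4)} hold and every linear map $T$ with $TK_y\subseteq K_z$ has a number $\lambda\in[-3,3]$ such that
\begin{equation}\label{EQ_rigid}
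s_k\big(M(T-\lambda\Id)\big)\le\frac{C\sqrt L}{k}\,\rho_z(M)
\end{equation}
for all $n\times n$ matrices $M$ and all $1\le k\le n$.
\end{lemma}

We call any such $\lambda$ a \emph{scalar part} of $T$. The idea is to read the inclusion $TK_y\subseteq K_z$ as a linear equation satisfied by the whole matrix $Q$. In this way no independence between $K_y$ and $K_z$ is needed.

\begin{proof}
Let $I=I_y$ and let $\iota:\R^I\to\R^N$ be the coordinate inclusion.

\emph{Step 1: the event.} For an integer $k$ with $L\le k\le n$, put $r=\lceil k/L\rceil$ and $q=\lceil kN_0/20\rceil$. Let $\mathcal S_k$ be the set of matrices $\R^I\to\R^N$ in which every column is an average of $r$ vectors from $\{\pm z_ie_i:i\le N\}$. Then
$$
|\mathcal S_k|\le(2N)^{rN_0}\le e^{4kN_0}.
$$
Fix $n^{-2}$-nets in $[-3,3]$ and in the Hilbert--Schmidt ball of radius $6$ of $\R^{k\times n}$. For $\tilde S\in\mathcal S_k$ and net points $\tilde\lambda,\tilde V,\tilde W$ consider the linear map
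\begin{equation}\label{EQ_L}
\mathcal L(H)=\tilde VH\iota-\tilde WH(\tilde S-\tilde\lambda\iota),\qquad H\in\R^{n\times N}.
\end{equation}
The nets can be chosen so that there are at most $e^{4kN_0}(18n^2)^{2kn+1}\le e^{5kN_0}$ such maps. They are deterministic. By Corollary \ref{COR_small} there is an absolute $\varepsilon>0$ such that each of them satisfies
\begin{equation}\label{EQ_event}
\|\mathcal L(Q)\|_{\HS}\ge\varepsilon s_q(\mathcal L)\sqrt q
\end{equation}
with probability at least $1-e^{-6kN_0}$. Hence, with high probability, \eqref{EQ_event} holds for all $k$ and all these maps, and (P1)--(P4) hold as well. The rest of the proof is deterministic.

\emph{Step 2: the scalar.} Let $TK_y\subseteq K_z$. Then $TQ\iota=QS$ for a matrix $S$ with columns in $\conv\{\pm z_ie_i\}$. Lemma \ref{LEM_compression}, applied to $\iota^*S$, gives $\lambda$ and a subspace $F_0\subseteq\R^I$ with $\dim F_0\ge N_0/5$. Since $\lambda^2\dim F_0\le\|S\|_{\HS}^2\le N_0$, we have $|\lambda|\le3$. Put $R=T-\lambda\Id$.

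By (P4), $\rho_z$ is a norm, so we may assume $\rho_z(M)=1$. Then $|MX_j|\le1$ for $j\in I_z$ and $|MTX_j|\le1$ for $j\in I_y$. By (P4), $\|M\|_{\HS}\le\sqrt2$ and $\|MT\|_{\HS}\le\sqrt2$, whence $\|MR\|_{\HS}\le6$. Thus $s_k(MR)\le6/\sqrt k$, which proves \eqref{EQ_rigid} for $k<L$.

\emph{Step 3: a map that almost annihilates $Q$.} Let $k\ge L$ and suppose that $\beta:=s_k(MR)>0$. Choose a $k\times n$ matrix $O$ with orthonormal rows such that $s_k(OMR)=\beta$. Put $W=OM$ and $V=WR$. Then
$$
VQ\iota=WQ(S-\lambda\iota).
$$
The vectors $z_ie_i$ and $WQ(z_ie_i)$ have length at most $1$. Maurey's method, applied to each column of $S$, gives $\tilde S\in\mathcal S_k$ with
\begin{equation}\label{EQ_Maurey}
\|S-\tilde S\|_{\HS}^2+\|WQ(S-\tilde S)\|_{\HS}^2\le\frac{2N_0}r\le\frac{2N_0L}k .
\end{equation}
Define $\mathcal L_0$ by \eqref{EQ_L} with the parameters $V,W,\lambda,\tilde S$. Define $\mathcal L$ by replacing $V,W,\lambda$ with nearest net points. We have $\mathcal L_0(Q)=WQ(S-\tilde S)$, and the columns of $Q\iota$ and $Q\tilde S$ have length at most $C\sqrt n$. Therefore
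\begin{equation}\label{EQ_upperL}
\|\mathcal L(Q)\|_{\HS}\le\sqrt{2N_0L/k}+Cn^{-2}\sqrt{nN_0}\le2\sqrt{N_0L/k}.
\end{equation}

\emph{Step 4: its singular values.} By \eqref{EQ_Maurey}, at most $N_0/10$ singular values of $S-\tilde S$ exceed $\sqrt{20L/k}$. So there is $F_1\subseteq F_0$ with $\dim F_1\ge N_0/10$ on which $S-\tilde S$ has norm at most $\sqrt{20L/k}$. Likewise, since $\|W\|_{\HS}^2\le2$, there is $F_2\subseteq(\ker V)^\perp$ with $\dim F_2\ge k/2$ on which $W$ has norm at most $2/\sqrt k$. On $F_2$ we have $|Vx|\ge\beta|x|$.

Let $P$ be the orthogonal projection of $\R^I$ onto $F_1$. By the choice of $F_0$,
$$
\|P(\iota^*\tilde S-\lambda\Id)P\|=\|P\iota^*(\tilde S-S)P\|\le\sqrt{20L/k}\le5 .
$$
Consider the matrices $H=H_0\iota^*$, where $H_0$ has its columns in $F_2$ and its rows in $F_1$. They form a space of dimension at least $q$. For such $H$,
$$
\mathcal L_0(H)P=VH_0-WH_0\,P(\iota^*\tilde S-\lambda\Id)P ,
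$$
and this matrix has Hilbert--Schmidt norm at least $(\beta-9\sqrt L/k)\|H\|_{\HS}$. Passing to the net points changes it by at most $Cn^{-2}\|H\|_{\HS}$. Hence
$$
s_q(\mathcal L)\ge\beta-10\sqrt L/k .
$$
Together with \eqref{EQ_event} and \eqref{EQ_upperL} this gives
$$
\varepsilon\big(\beta-10\sqrt L/k\big)\sqrt{kN_0/20}\le2\sqrt{N_0L/k},
$$
that is, $\beta\le C\sqrt L/k$.
\end{proof}

Because $M$ is arbitrary, duality turns the lemma into a description of $T$.

\begin{cor}\label{COR_form}
On the event of Lemma \ref{LEM_rigid}, let $TK_y\subseteq K_z$ and let $\lambda$ be a scalar part of $T$. Then
\begin{equation}\label{EQ_trace}
|\tr(MT)-\lambda\tr M|\lesssim\rho_z(M)\quad\text{for all }M.
\end{equation}
Moreover, there is $J\subseteq\{j:z_j\ne0\}$ with $|J|\le n/2$ such that
\begin{equation}\label{EQ_form}
T=\lambda\Id+\sum_{j\in J}z_jX_j\otimes\phi_j+E,\qquad
\sum_{j\in J}|\phi_j|\lesssim1,\qquad\|E\|_{\HS}\lesssim1 .
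\end{equation}
\end{cor}

\begin{proof}
Summing \eqref{EQ_rigid} over $k$ gives \eqref{EQ_trace} with the constant $\kappa=C\sqrt L\log n$. Now $\rho_z(M)$ is the maximum of $\tr(MZ)$ over
$$
Z\in\mathcal Z:=\{z_jX_j\otimes\phi\,:\,z_j\ne0,\ |\phi|\le1\}.
$$
By separation, $T-\lambda\Id\in\kappa\conv\mathcal Z$. The elements of $\mathcal Z$ have Hilbert--Schmidt norm at most $C\sqrt n$. By Maurey's method, $T-\lambda\Id$ is within Hilbert--Schmidt distance $C\kappa$ of an average of $\lfloor n/2\rfloor$ elements of $\kappa\mathcal Z$. Collecting the terms with the same $j$ gives \eqref{EQ_form}.
\end{proof}

Next we see that shortened vertices force the scalar part to be small.

\begin{lemma}\label{LEM_scalar}
In the setting of Corollary \ref{COR_form}, suppose that $D$ is a set of $m$ indices, $1\le m\le n$, with
$$
y_i=1\quad\text{and}\quad z_i\le\min\big\{1/\sqrt m,\sqrt{m/n}\big\}\qquad(i\in D).
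$$
Then $|\lambda|\lesssim1/\sqrt m$.
\end{lemma}

\begin{proof}
Take $M=Q_DQ_D^*$. By (P1), $\tr M\ge cnm$. For $j\notin D$, (P1) and (P2) give $|MX_j|\le\|Q_D\|\,|Q_D^*X_j|\lesssim n\sqrt m$. For $j\in D$ they give $z_j|MX_j|\lesssim\sqrt{m/n}\,n^{3/2}$. Hence $\rho_z(M)\lesssim n\sqrt m$. For $i\in D$ we have $TX_i\in K_z$, so
$$
|\langle TX_i,X_i\rangle|\le\max_jz_j|\langle X_j,X_i\rangle|\lesssim\sqrt n+\frac n{\sqrt m}\le\frac{2n}{\sqrt m}.
$$
Summing over $i\in D$, we get $|\tr(MT)|\lesssim n\sqrt m$. By \eqref{EQ_trace}, $|\lambda|nm\lesssim n\sqrt m$.
\end{proof}

Call $(T,T',d)$ an \emph{admissible triple} for $(y,z)$ if $d>0$ and
$$
TK_y\subseteq K_z,\qquad T'K_z\subseteq K_y,\qquad d\,TT'=\Id .
$$
Then $d\ge1$, and some admissible triple has $d=\dBM(K_y,K_z)$. We apply Lemma \ref{LEM_rigid} to both $(y,z)$ and $(z,y)$, and denote by $\lambda,\lambda'$ scalar parts of $T,T'$.

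Let $k=\lceil n/2\rceil$. Taking $M=\Id$ in \eqref{EQ_rigid} gives $s_k(T)\lesssim|\lambda|+1/\sqrt n$, and similarly for $T'$. Since $1/d=s_k(T)s_{n+1-k}(T')\le s_k(T)s_k(T')$, it follows that
\begin{equation}\label{EQ_product}
\frac1d\lesssim\Big(|\lambda|+\frac1{\sqrt n}\Big)\Big(|\lambda'|+\frac1{\sqrt n}\Big).
\end{equation}

This will suffice for Theorem \ref{THM_two}, where both scalars are small. If $m$ vertices are merely deleted, Lemma \ref{LEM_scalar} applies only to $T$, and \eqref{EQ_product} gives only $d\gtrsim\sqrt m$. The next lemma supplies the missing factor.

\begin{lemma}\label{LEM_deletion}
Fix full vectors $y,z$ and a set $D$ of $m$ indices, $1\le m\le n/L$, with $y_i=1$ and $z_i=0$ for $i\in D$. With high probability, every admissible triple satisfies
$$
\frac1d\lesssim\frac1m+\frac{|\lambda'|}{\sqrt n}.
$$
\end{lemma}

\begin{proof}
Since $d\ge1$, we may assume $m\ge L$. The plan is to show that the identity $Q_D=d\,TT'Q_D$ places a large marginal of $Q_D$ in a convex set that depends only on the other vertices.

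\emph{Step 1: the event.} Let $\ell=\lceil m/2\rceil$. Let $\mathcal U$ be a $\frac1m$-net, for the operator norm, in the set of linear isometries $\R^\ell\to\R^D$, with $|\mathcal U|\le(3m)^{m^2}\le e^{nm}$. Take $U\in\mathcal U$ and a set $J$ of at most $n/2$ indices, disjoint from $D$. There are at most $N^n\le e^{nm}$ such sets. Let $\Pi$ be the orthogonal projection onto $\spn\{X_j:j\in J\}^\perp$, and define
\begin{align*}
\mathcal A&=\Big\{\sum_{i\in D}x_i\otimes U^*e_i\,:\,x_i\in\Pi K_z\Big\},\\
\mathcal B&=\conv\big\{x\otimes v\,:\,x\in\Pi K_z,\ |x|\le\sqrt{n/m},\ v\in B_2^\ell\big\},\\
\mathcal K&=\mathcal A+m\mathcal B .
\end{align*}
These symmetric convex sets lie in $\mathcal H=\Pi\R^n\otimes\R^\ell$, whose dimension $q$ is at least $nm/4$. They depend only on $(X_j)_{j\notin D}$.

Condition on these vectors, assuming that their lengths are at most $C\sqrt n$. Then $w_G(\Pi K_z)\le C\sqrt{nL}$. Hence $w_G(\mathcal A)\le Cm\sqrt{nL}$, and $w_G(\mathcal B)\le C\sqrt{nL}$ by Theorem \ref{THM_Chevet}. So $w_G(\mathcal K)\le Cm\sqrt{nL}$. The matrix $\Pi Q_DU$ is conditionally isotropic and log-concave in $\mathcal H$. By Corollary \ref{COR_small}, it lies in $\varepsilon\sqrt{n/L}\,\mathcal K$ with conditional probability at most $(C\varepsilon)^q\le e^{-3nm}$, if $\varepsilon$ is a small absolute constant. Thus, with high probability,
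\begin{equation}\label{EQ_notin}
\Pi Q_DU\notin\varepsilon\sqrt{n/L}\;\mathcal K\qquad\text{for all }J\text{ and }U .
\end{equation}
We assume this, and also the conclusions of Lemma \ref{LEM_rigid} for $(y,z)$ and $(z,y)$.

\emph{Step 2: the choice of $J$.} Let $(T,T',d)$ be admissible. Write $T$ as in \eqref{EQ_form}, and take the set $J$ appearing there. It is disjoint from $D$. By the definition of $\Pi$ and Lemma \ref{LEM_scalar},
\begin{equation}\label{EQ_PiT}
\Pi T=\lambda\Pi+\Pi E,\qquad|\lambda|\lesssim1/\sqrt m,\qquad\|E\|_{\HS}\lesssim1 .
\end{equation}
The vectors $x_j:=\Pi T(y_jX_j)$ therefore satisfy
\begin{equation}\label{EQ_xj}
x_j\in\Pi K_z,\qquad|x_j|\lesssim\sqrt{n/m}+|EX_j| .
\end{equation}

\emph{Step 3: the choice of $U$.} By Corollary \ref{COR_form},
$$
T'=\lambda'\Id+\sum_{j\in J'}y_jX_j\otimes\psi_j+E',
$$
where $|J'|\le n/2$, $\sum_j|\psi_j|\lesssim1$ and $\|E'\|_{\HS}\lesssim1$. Put $u_j=Q_D^*\psi_j$ and $\sigma=\sum_j|u_j|$. By (P2), $\sigma\lesssim\sqrt n$. Choose an isometry $U_0:\R^\ell\to\R^D$ whose range is orthogonal to the $\lfloor m/2\rfloor$ longest $u_j$, or to all of them if there are fewer. The remaining $u_j$ have length at most $2\sigma/m$. Take $U\in\mathcal U$ with $\|U-U_0\|\le1/m$ and put $v_j=U^*u_j$. Then $|v_j|\le3\sigma/m$ for every $j$, and so
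\begin{equation}\label{EQ_vj}
\sum_{j\in J'}|v_j|\lesssim\sqrt n,\qquad\sum_{j\in J'}|v_j|^2\lesssim\frac nm .
\end{equation}

\emph{Step 4: conclusion.} We have
$$
\frac1d\,\Pi Q_DU=\Pi TT'Q_DU
=\lambda'\sum_{i\in D}x_i\otimes U^*e_i+\sum_{j\in J'}x_j\otimes v_j+\Pi TE'Q_DU .
$$
The first term lies in $|\lambda'|\mathcal A$. The second lies in $t\mathcal B$, where
$$
t=\sum_{j\in J'}|v_j|\Big(1+\sqrt{\tfrac mn}\,|x_j|\Big)
\lesssim\sqrt n+\sqrt{\tfrac mn}\Big(\sum_{j\in J'}|v_j|^2\Big)^{1/2}\|EQ_{J'}\|_{\HS}\lesssim\sqrt n .
$$
Here we used \eqref{EQ_xj}, \eqref{EQ_vj} and $\|EQ_{J'}\|_{\HS}\le\|E\|_{\HS}\|Q_{J'}\|\lesssim\sqrt n$. By \eqref{EQ_PiT}, the sum of the singular values of the third term is at most
$$
\big(|\lambda|\sqrt\ell+\|E\|_{\HS}\big)\|E'Q_DU\|_{\HS}\lesssim\sqrt n .
$$
By \eqref{EQ_radii}, $2\mathcal B$ contains $x\otimes v$ for all unit vectors $x\in\Pi\R^n$ and $v\in\R^\ell$. So the third term lies in $L^C\sqrt n\,\mathcal B$. Altogether,
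$$
\Pi Q_DU\in d\Big(|\lambda'|+\frac{L^C\sqrt n}m\Big)\mathcal K .
$$
By \eqref{EQ_notin}, the factor in front of $\mathcal K$ is at least $\varepsilon\sqrt{n/L}$. This is the assertion.
\end{proof}

For the upper bounds we move a few vertices and estimate the effect on the others. Assume (P1)--(P3), and let $D$ be a set of $m$ indices with $1\le m\le n/L$. For an invertible $\Theta:\R^D\to\R^D$, define $T_\Theta$ by
$$
T_\Theta Q_D=Q_D\Theta,\qquad T_\Theta=\Id\ \text{ on }\spn\{X_i:i\in D\}^\perp .
$$
This is well defined by (P3), and $T_\Theta^{-1}=T_{\Theta^{-1}}$.

\begin{lemma}\label{LEM_move}
For every $j\notin D$ there is $v\in\R^D$ with $|v|\lesssim\sqrt{m/n}$ such that
$$
T_\Theta X_j=X_j+Q_D(\Theta-\Id)v .
$$
In particular, if $\Theta$ is a permutation matrix, then $|T_\Theta X_j-X_j|\lesssim\sqrt m$.
\end{lemma}

\begin{proof}
The orthogonal projection of $X_j$ onto the range of $Q_D$ is $Q_Dv$ with $v=(Q_D^*Q_D)^{-1}Q_D^*X_j$. By (P1) and (P3), $|v|\le Cn^{-1}L\sqrt{nm}$. The last claim follows from (P2).
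\end{proof}

We are ready to prove the first two theorems. By Lemma \ref{LEM_weights}, we may replace each standard perturbation by a vector satisfying \eqref{EQ_weights}. We condition on these vectors, assumed full, and apply the lemmas above. Every count of coordinates below follows from \eqref{EQ_weights} and Chernoff's inequality, and fails with probability at most $Ce^{-c\sqrt n}$.

\begin{proof}[Proof of Theorem \ref{THM_one}]
Let $y=(1,\dots,1)$ and let $z$ correspond to $\xi$. By \eqref{EQ_radii}, $K_z\subseteq K_y\subseteq C\sqrt nK_z$, which is the upper bound.

The expected number of indices with $z_i\le1/\sqrt n$ is at least $\sqrt n\log n$. So we can choose a set $D$ of $m=\lfloor\sqrt n\rfloor$ of them, and $m\le n/L$. Let $z'$ equal $0$ on $D$ and $z$ elsewhere. Then $z'$ is full. Since $|z_iX_i|\le C$ on $D$, \eqref{EQ_radii} gives $K_{z'}\subseteq K_z\subseteq CK_{z'}$. Lemma \ref{LEM_deletion} for $(y,z')$, together with $|\lambda'|\le3$, gives $\dBM(K_y,K_{z'})\gtrsim\sqrt n$.
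\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_two}]
Let $y,z$ be the independent vectors corresponding to $\xi,\xi'$.

For the lower bound put $m=\lfloor\frac1{16}\min\{N^{2/3},n\}\rfloor$. Then $\sqrt n\le m\le n$, so $1/\sqrt m\le\sqrt{m/n}$. As $N\ge64m^{3/2}$, the expected number of indices with $y_i=1$ and $z_i\le1/\sqrt m$ is at least $0.7N/(11\sqrt m)\ge4m$. Hence there are at least $m$ of them, and the same holds with $y$ and $z$ exchanged. By Lemma \ref{LEM_scalar}, every admissible triple has $|\lambda|,|\lambda'|\lesssim1/\sqrt m$. Now \eqref{EQ_product} gives $\dBM(K_y,K_z)\gtrsim m$.

For the upper bound put $s=N^{1/3}$ and $k=\lceil s^2\rceil$. If $2k>n/L$, John's bound $\dBM\le n$ is enough, so assume $2k\le n/L$. Fewer than $k$ coordinates of $y$ are below $1/s$, and at least $k$ are at most $22/s$. Thus the set $D_y$ of indices of its $k$ smallest coordinates satisfies
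$$
y_i\le22/s\quad(i\in D_y),\qquad y_i\ge1/s\quad(i\notin D_y).
$$
Define $D_z$ in the same way. Let $\pi$ be a permutation of $D=D_y\cup D_z$ with $\pi(D_y)=D_z$, and let $T=T_\Theta$ with $\Theta e_i=e_{\pi(i)}$. We estimate $\|y_iTX_i\|_z$, using $\|\cdot\|_z\le2|\cdot|$.
\begin{itemize}
\item If $i\in D_y$, it is at most $C\sqrt n/s\le Cs$.
\item If $i\in D\setminus D_y$, then $\pi(i)\notin D_z$, and it is at most $1/z_{\pi(i)}\le s$.
\item If $i\notin D$, it is at most $1/z_i+2|TX_i-X_i|\lesssim s$, by Lemma \ref{LEM_move}.
\end{itemize}
Hence $TK_y\subseteq L^CsK_z$. The same argument with $\pi^{-1}$ gives $T^{-1}K_z\subseteq L^CsK_y$. So $\dBM(K_y,K_z)\lesssim s^2=N^{2/3}$.
\end{proof}

\begin{rmk}
With high probability there is an index with $y_i=1$ and $z_i\le1/\sqrt n$. For this index (P1) gives
$$
\|X_i\|_z\ge\frac{|X_i|^2}{\max_jz_j|\langle X_j,X_i\rangle|}\gtrsim\sqrt n .
$$
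The same holds with $y$ and $z$ exchanged. Together with \eqref{EQ_radii}, this shows that the identity has distortion $\approx n$, as stated in the introduction.
\end{rmk}

\section{Perturbations by Zeros and Ones}\label{Sets}

We now turn to deterministic perturbations. Let $A,B,a,b$ be as in Theorem \ref{THM_sets}. The vectors $y=\mathbf 1_A$ and $z=\mathbf 1_B$ are full, and $a\ge1$.

\begin{proof}[Proof of Theorem \ref{THM_sets}]
Take an admissible triple with $d=\dBM(K_y,K_z)$. We have
$$
|\lambda'|\lesssim\frac1{\sqrt{\min\{b+1,n\}}}.
$$
For $b=0$ this follows from $|\lambda'|\le3$. For $b\ge1$ it is Lemma \ref{LEM_scalar}, applied to $T'$ and to $\min\{b,n\}$ indices from $B\setminus A$. Now apply Lemma \ref{LEM_deletion} to a fixed subset of $A\setminus B$ of size $\min\{a,\lfloor n/L\rfloor\}$. We get
$$
\frac1d\lesssim\frac1a+\frac1n+\frac1{\sqrt{n(b+1)}},
$$
which is the lower bound.

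For the upper bound, $d\le n$ by John's theorem. Two estimates remain.

\emph{The bound $d\lesssim\sqrt{n(b+1)}$.} If $b=0$, then $K_z\subseteq K_y\subseteq C\sqrt nK_z$. If $2b>n/L$, the bound follows from $d\le n$. In the remaining case choose $A_1\subseteq A\setminus B$ with $|A_1|=b$, and put $D=A_1\cup(B\setminus A)$. Let $T=T_\Theta$, where $\Theta$ is the matrix of an involution of $D$ exchanging $A_1$ and $B\setminus A$. Then $T^{-1}=T$. By (P1) and Lemma \ref{LEM_move}, $|TX_j|\lesssim\sqrt n$ for all $j$, so $TK_y\subseteq L^C\sqrt nK_z$. For $j\in B\setminus A$ we have $TX_j\in K_y$. For $j\in A\cap B$,
$$
\|TX_j\|_y\le1+2|TX_j-X_j|\lesssim\sqrt b .
$$
Hence $T^{-1}K_z\subseteq L^C\sqrt bK_y$, and $d\lesssim\sqrt{nb}$.

\emph{The bound $d\lesssim a$.} We may assume $2a\le n/L$, since otherwise $d\le n$ suffices. Let $D=A\triangle B$ and $\mu=\sqrt{a/n}$. Let $T=T_\Theta$, where $\Theta$ is diagonal with entries $\mu$ on $A\setminus B$ and $1/\mu$ on $B\setminus A$. For $j\in A\setminus B$,
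$$
\|TX_j\|_z\le2\mu|X_j|\le C\sqrt a .
$$
For $j\in A\cap B$, split the vector $v$ of Lemma \ref{LEM_move} into its parts $v'$ on $A\setminus B$ and $v''$ on $B\setminus A$. Then
$$
TX_j=X_j+(\mu-1)Q_Dv'+(\mu^{-1}-1)Q_Dv'' .
$$
Here $\|Q_Dv'\|_z\le2|Q_Dv'|\lesssim\sqrt a$. The vector $v''$ involves only generators of $K_z$, so
$$
\|Q_Dv''\|_z\le\|v''\|_1\le\sqrt a\,|v|\lesssim\frac a{\sqrt n}=\mu\sqrt a .
$$
Thus $TK_y\subseteq L^C\sqrt aK_z$. We used only that $A\setminus B$ and $B\setminus A$ have at most $a$ elements, and $T^{-1}$ is the same construction with $A$ and $B$ exchanged. So $T^{-1}K_z\subseteq L^C\sqrt aK_y$ as well, and $d\lesssim a$.
\end{proof}

\end{document}
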